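# Exponential Regression at Low Temperature: Linear Width and the Hungarian Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Mahadevan and Song showed that gradient descent fits $n$ labeled points with the network $\sum_{r=1}^m a_r\exp(\langle w_r,x\rangle)$, whose signs $a_r$ are frozen, once $m$ is about $\lambda^{-2}n^{2+o(1)}$. Here $\lambda$ is the least eigenvalue of the neural tangent kernel, and the weights start in equal pairs drawn from $\mathcal N(0,\sigma^2I_d)$ with $\sigma=1$. For this activation, $\sigma$ is an inverse temperature. We study what happens when it is large.

First, temperature replaces width. For arbitrary distinct unit inputs, $\sigma=O(\log(n/\lambda))$ brings the width down to $O(n)$. For any fixed $\beta>0$, width $O(n^{1+\beta})$ allows convergence in $\mathrm{poly}(n/\lambda)$ iterations. Second, as $\sigma\to\infty$ on inputs in general position, gradient descent memorizes the points one at a time, in the order in which the Hungarian method assigns them to neurons. Third, this gives a sharp width threshold for fitting near the initialization. It is $(4+o(1))n/d$ in the worst case when $n\gg d\log n$, and $(2+o(1))n/d$ for uniformly random inputs in fixed dimension.

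## 1 Introduction

The exponential function is the nonlinearity inside attention. Motivated by this, Gao, Mahadevan and Song [GMS23] analyzed a two-layer network with exponential activation, frozen $\pm1$ output weights and no normalizing factor. Their width bound is
$$m=\Omega\big(\lambda^{-2}n^2e^{4B}\log^2(n/\delta)\big),\qquad B=C\sigma\sqrt{\log(n/\delta)}.$$
The factor $\lambda^{-2}$ can be enormous. In fixed dimension, every data set has $\lambda\le\exp(-\Omega(n^{1/d}))$ (Remark 6.2).

Their analysis treats the initialization scale $\sigma$ as a cost and finally sets $\sigma=1$. For ReLU, the choice of $\sigma$ does not affect the initial tangent kernel at all. For the exponential, a large $\sigma$ lets a few neurons dominate each input, as a few keys dominate an attention head at low temperature. The empirical kernel then stops concentrating, so the usual proof breaks down. This suggests a question.

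> *What does exponential regression do at low temperature, and how many neurons does it need there?*

We keep the network and the algorithm of [GMS23], and vary only $\sigma$ and the step size $\eta$. Throughout, $\lambda$ refers to the kernel at $\sigma=1$.

### 1.1 Our Results

The first result removes $\lambda$ from the width.

**Theorem 1.1** (Informal version of Theorem 7.1). *For any $n$ distinct unit inputs, with probability $1-1/\mathrm{poly}(n)$, gradient descent reaches $\|F(T)-y\|^2\le\epsilon$ for every $y\in[-1,1]^n$ in each of these settings:*

- $m=O(n)$, $\ \sigma=O(\log(n/\lambda))$, $\ T=(n/\lambda)^{O(\sqrt{\log n})}\log(1/\epsilon)$;
- $m=O(n^{1+\beta})$, $\ \sigma=O(\log(n/\lambda)/\sqrt{\beta\log n})$, $\ T=(n/\lambda)^{O(1/\sqrt\beta)}\log(1/\epsilon)$, *for any* $\beta\in(0,1]$.

The second result describes training as $\sigma\to\infty$. Let the $r$-th pair of neurons start at $\sigma g_r$. Assign inputs to pairs, at most $d$ to each, and earn $\langle g_r,x_i\rangle$ for giving input $i$ to pair $r$. The Hungarian method [Kuh55], in its augmenting path form, finds the best assignment of each size. Its $j$-th step adds one input and changes the value by some amount $\gamma_j$, where $\gamma_1>\gamma_2>\cdots$.

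**Theorem 1.2** (Informal version of Corollary 8.6 and Theorem 9.1). *Fix inputs in general position and let $\sigma\to\infty$. Almost surely:*

- *The $j$-th eigenvalue of the empirical kernel is $\Theta(e^{2\sigma\gamma_j})$.*
- *If $\gamma_j>0$, the prediction on the $j$-th added input switches from $0$ to its label at time $\eta T=e^{-2\sigma\gamma_j+o(\sigma)}$.*
- *All other predictions stay near $0$ until time $e^{\Omega(\sigma)}$. If any of their labels is nonzero, fitting the data requires moving the weights by $\Omega(\sigma)$.*

The third result says when every input is fitted.

**Theorem 1.3** (Informal version of Theorems 10.2–10.4). *For inputs in general position:*

- *If $m\ge4(\sqrt{n/d}+\sqrt{\log(4n/\delta)})^2$ and $\sigma$ exceeds an explicit polynomial bound, then with probability $1-\delta$ gradient descent converges to zero loss for all labels.*
- *The constant $4$ is optimal for fitting within distance $o(\sigma)$ of the initialization.*
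- *For uniformly random inputs in fixed dimension, the optimal constant is $2$.*

Fewer than $n/d$ neurons cannot represent generic labels, so the first bound has the optimal order whenever $n\ge d\log(n/\delta)$.

Theorem 1.3 has two limitations. Its iteration bound is exponential, unlike the polynomial bound in Theorem 1.1. Also, below its threshold we prove an exponentially long plateau, and make no claim about what follows the plateau.

## 2 Related Work

### 2.1 Width of trained networks

**Arbitrary data.** For ReLU with frozen output signs, the sufficient width fell from $n^6/\lambda^4$ [DZPS19] to $n^4/\lambda^4$ [SY19] and then to $n^2/\lambda^2$ [MOSW22], up to logarithms. The last paper uses the paired initialization that [GMS23] adopts. We know of no earlier bound for the model of [GMS23] that is free of $\lambda$.

Small width is known in other models. A large output multiplier gives convergence whenever the initial Jacobian has full rank [COB19]. Deep networks with suitably scaled upper layers need only one layer of width $n$ [NM20]. Raising $\sigma$ differs from multiplying the output, since it shrinks about half of the activations and enlarges the others at different exponential rates. This is the source of the constant $4$.

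**Width near $n/d$.** Explicit constructions memorize data in general position with $O(n/d)$ neurons [Bau88, BELM20]. Kernel-regime results reach $n/d$ up to logarithms for random or well-dispersed inputs [Dan20, BELM20, MZ22]. For smooth activations, width about $2n/d$ gives existence of interpolants on generic data [MT24] and a benign landscape near a mirrored initialization [ZZH+21]. Theorem 1.3 concerns plain gradient descent from a data-independent Gaussian start, on every data set in general position.

### 2.2 Low temperature limits

**Freezing and assignments.** Each diagonal entry of our empirical kernel is a normalized partition function of Derrida's random energy model [Der81]. Assignment problems are known to govern the eigenvalues and singular values of generic matrices with exponentially scaled entries [ABG04, Hoo15]. Draisma [Dra08] used related tropical ideas to bound the ranks of Jacobians of sums of monomials. Our spectral statement adapts these ideas. To our knowledge, the description of the nonlinear training dynamics and the width thresholds are new.

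**Incremental learning.** Diagonal linear networks with vanishing initialization activate coordinates sequentially [Ber23, PF23]. In our limit the initialization is large, and the training examples enter sequentially.

**Roadmap.** Section 3 outlines the proofs. Sections 4 and 5 fix the setting. Sections 6 and 7 prove Theorem 1.1, Sections 8 and 9 prove Theorem 1.2, and Section 10 proves Theorem 1.3.

## 3 Technique Overview

**Bounding the gradient without concentration.** We split a Gaussian weight into a large part and an independent small part. Since $e^{a+b}=e^ae^b$, the large part only reweights the residual, and with a probability independent of $\sigma$ it amplifies the residual exponentially. The small part prevents cancellation, at a cost polynomial in $\lambda/n$. As in the small-ball method [KM15], a VC argument then supplies one good neuron for every possible residual.

**Bounding volumes by assignments.** The wedge product of a set of Jacobian rows is a sum over assignments. At large $\sigma$, the best assignment dominates. It still dominates after each activation is multiplied by a bounded factor, so the estimate survives the movement of the weights.

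**Tracking the predictions.** Because neurons are paired, the prediction vector is exactly a perturbed Jacobian applied to the differences within pairs. The volume estimate therefore controls both the gradient and the predictions. This shows that assigned inputs are fitted and that unassigned inputs stay near zero.

## 4 Preliminary

### 4.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, with all the weights viewed as one vector. The volume of vectors $v_1,\dots,v_j$ is $\|v_1\wedge\dots\wedge v_j\|$, the square root of their Gram determinant. The empty set has volume $1$. For $A\subseteq[n]$, the vector $y_A$ equals $y$ on $A$ and $0$ elsewhere. The letter $C$ denotes a sufficiently large absolute constant.

### 4.2 Data points

**Definition 4.1.** Let $n,d\ge2$. The inputs $x_1,\dots,x_n\in\mathbb R^d$ are distinct unit vectors, and $y\in[-1,1]^n$. We use these parameters:

- $H^{\mathrm{cts}}_{ij}:=\mathbb E_{g\sim\mathcal N(0,I_d)}[\langle x_i,x_j\rangle e^{\langle g,x_i+x_j\rangle}]$ and $\lambda:=\min\{1,\lambda_{\min}(H^{\mathrm{cts}})\}$.
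- $\Delta:=\min\{1,\min_{i\ne j}\|x_i-x_j\|\}$.
- The inputs are in *general position* if every set of at most $d$ of them is linearly independent. Then $\tau\in(0,1]$ denotes the least volume of such a set.

### 4.3 Initialization weights

**Definition 4.2.** Let $m=2k$, and let $g_1,\dots,g_k\sim\mathcal N(0,I_d)$ be independent. Pair $r$ consists of weights $w_r^+,w_r^-$ with output signs $+1,-1$, and $w_r^+(0)=w_r^-(0)=\sigma g_r$. We put $c_{ir}:=\langle g_r,x_i\rangle$.

Up to the order within each pair, this is the paired initialization of [GMS23].

### 4.4 Probability tools

**Lemma 4.3** ([CW01, Theorem 8]). *There is an absolute $C_0\ge1$ such that every nonzero real polynomial $q$ of degree at most $D$ satisfies, for standard Gaussian $g$ and all $u>0$,*
$$\Pr\big[|q(g)|\le u\,\mathbb E|q(g)|\big]\le C_0Du^{1/D}.$$

**Lemma 4.4** (Warren's bound, see [GJ95]). *If $q\ge n$, then $q$ polynomials of degree at most $D$ on $\mathbb R^n$ take at most $(8eDq/n)^n$ sign patterns in $\{-,0,+\}^q$.*

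**Lemma 4.5** ($\epsilon$-net theorem, [BEHW89]). *Consider a class of sets of VC dimension at most $v$. With probability $1-\delta$, an i.i.d. sample of size at least $Cp^{-1}(v\log(2/p)+\log(2/\delta))$ meets every set in the class that has probability at least $p$.*

## 5 Problem Formulation

The predictions, the loss and the update are
$$F_i(W):=\sum_{r=1}^k\big(e^{\langle w_r^+,x_i\rangle}-e^{\langle w_r^-,x_i\rangle}\big),\qquad L(W):=\tfrac12\|F(W)-y\|^2,$$
$$W(t+1):=W(t)-\eta\nabla L(W(t)).$$
We abbreviate $F(t):=F(W(t))$ and $L(t):=L(W(t))$. Thus $F(0)=0$ and $2L(0)\le n$. Let $\mathcal B(R):=\{W:\|W-W(0)\|\le R\}$.

**Definition 5.1** (Step size). Let $B:=\max\{0,\sigma\max_{i,r}c_{ir}\}$. A step size is *admissible* if $0<\eta\le e^{-2B}/(200mn)$. We also define
$$\eta_\delta:=\frac{\exp\big(-2\sigma\sqrt{2\log(2mn/\delta)}\big)}{200mn}.$$

By a Gaussian tail bound and a union bound, $\eta_\delta$ is admissible with probability at least $1-\delta/4$.

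**Lemma 5.2** (Descent). *Suppose that $\eta$ is admissible and $W(0),\dots,W(T-1)\in\mathcal B(1)$. Then $W(T)\in\mathcal B(2)$, and for $t<T$:*

- *Part 1.* $L(t+1)\le L(t)-\frac\eta2\|\nabla L(W(t))\|^2$.
- *Part 2.* $\|W(T)-W(t)\|^2\le2\eta T\,(L(t)-L(T))$.

*Proof.* On $\mathcal B(2)$ every activation is at most $E:=e^{B+2}$. There the Jacobian of $F$ has operator norm at most $\sqrt{mn}E$, each $\nabla^2F_i$ has operator norm at most $E$, and $|F_i-y_i|\le2mE$. Hence $\nabla^2L$ has operator norm at most $3mnE^2\le1/\eta$.

Assume inductively that $2L(t)\le n$. Then step $t$ has length at most $\eta\sqrt m\,nE\le1$, so it stays inside $\mathcal B(2)$. Taylor's theorem gives Part 1 and continues the induction. Part 2 follows by summing Part 1 and applying Cauchy–Schwarz. ∎

The next lemma is a standard path length argument, as in [OS19].

**Lemma 5.3.** *Suppose that*

- *$\eta$ is admissible, $R\in(0,1]$ and $\Lambda\ge2\sqrt n/R$;*
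- *$\|\nabla L(W)\|\ge\Lambda\|F(W)-y\|$ for all $W\in\mathcal B(R)$.*

*Then all iterates lie in $\mathcal B(R)$, and $\|F(T)-y\|^2\le ne^{-\eta\Lambda^2T}\le ne^{-\eta T}$ for all $T$.*

*Proof.* Put $e_t:=\|F(t)-y\|$ and $G_t:=\|\nabla L(W(t))\|$. If $e_t=0$, the iteration stops moving. Otherwise, while the iterates lie in $\mathcal B(R)$, Lemma 5.2 gives $e_{t+1}^2\le e_t^2-\eta G_t^2\le(1-\eta\Lambda^2)e_t^2$. It also gives
$$e_t-e_{t+1}\ge\frac{\eta G_t^2}{2e_t}\ge\frac\Lambda2\,\eta G_t.$$
Summing, the path up to time $t+1$ has length at most $2\sqrt n/\Lambda\le R$. This closes the induction. ∎

## 6 Initialization and Perturbation

Section 6.1 rules out cancellation at a small scale. Section 6.2 passes to scale $\sigma$ and to all residuals at once. Section 6.3 allows the weights to move.

For $\alpha\in\mathbb R^n$, define
$$f_\alpha(w):=\sum_{i}\alpha_ie^{\langle w,x_i\rangle}x_i,\qquad N_\alpha(w)^2:=\sum_i\alpha_i^2e^{2\langle w,x_i\rangle}.$$
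Then $\nabla_{w_r^+}L=f_{F-y}(w_r^+)$ and $\alpha^\top H^{\mathrm{cts}}\alpha=\mathbb E\|f_\alpha(g)\|^2$. Distinct exponentials are linearly independent, so $\lambda>0$.

### 6.1 Anti-concentration at a small scale

**Lemma 6.1.** *There are $h\in(0,1/2]$ and $\rho\in(0,1)$, depending only on $n$ and $\lambda$, such that $\log(1/\rho)=O(\log(n/\lambda))$ and, for every $\alpha$,*
$$\Pr_{g\sim\mathcal N(0,I_d)}\big[\|f_\alpha(hg)\|^2\ge\rho^2(N_\alpha(hg)^2+\|\alpha\|^2)\big]\ge1/2.$$

*Proof.* Let $\ell$ be the least integer with $\ell!\ge128n/\lambda$, and set
$$h:=(32C_0\ell)^{-2},\qquad\rho:=h^{2\ell}\sqrt\lambda/20.$$
Since $\ell\ge6$, we have $\ell^\ell\le(\ell!)^2\le((\ell-1)!)^4\le(128n/\lambda)^4$. This gives the bound on $\log(1/\rho)$.

By homogeneity we may take $\|\alpha\|=1$. The generating function of the Hermite polynomials gives, for every real $u$,
$$f_\alpha(ug)=e^{u^2/2}\sum_{j\ge0}u^jP_j(g),\qquad P_j(g):=\frac1{j!}\sum_i\alpha_i\,\mathrm{He}_j(\langle g,x_i\rangle)\,x_i.$$
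The $P_j$ are orthogonal in $L^2$, and $\mu_j:=\mathbb E\|P_j\|^2\le\|\alpha\|_1^2/j!\le n/j!$. Taking $u=1$ shows $e\sum_j\mu_j\ge\lambda$. Therefore
$$\sum_{j>\ell}\mu_j\le\frac n{\ell!}\le\frac\lambda{128},\qquad\sum_{j\le\ell}\mu_j\ge\frac\lambda4.$$

Write $P:=\sum_{j\le2\ell}h^jP_j$ and $Q:=\sum_{j>2\ell}h^jP_j$. Then $\mathbb E\|P\|^2\ge h^{2\ell}\lambda/4$ and $\mathbb E\|Q\|^2\le h^{4\ell}\lambda/128$. Each of the following events fails with probability at most $1/8$:

- $\|P\|\ge h^{2\ell}\sqrt\lambda/2$, by Lemma 4.3 applied to $\|P\|^2$ with $D=4\ell$ and $u=h^{2\ell}$;
- $\|Q\|\le h^{2\ell}\sqrt\lambda/4$, by Markov's inequality;
- $N_\alpha(hg)^2\le16$, because its mean is $e^{2h^2}\le2$.

When all three hold, $\|f_\alpha(hg)\|^2\ge h^{4\ell}\lambda/16\ge17\rho^2$, as required. ∎

**Remark 6.2.** If $j\ge1$ and $n>\binom{d+j}d$, some unit vector $\alpha$ is orthogonal to the values of all polynomials of degree at most $j$ on the inputs. Then $P_0=\dots=P_{j-1}=0$, so $\lambda\le2en/j!$. This gives the bound quoted in the introduction.

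### 6.2 One good neuron for every residual

**Definition 6.3.** Fix $\theta\ge1$. A weight $w$ *detects* $\alpha$ if
$$\|f_\alpha(w)\|^2\ge\rho^2\big(N_\alpha(w)^2+e^{\sigma\theta}\|\alpha\|^2/n\big).$$

**Lemma 6.4.** *Suppose that $\sigma\ge1$ and $m\ge Ce^{\theta^2}(n+\log(1/\delta))$. With probability at least $1-\delta/2$, every $\alpha\in\mathbb R^n$ is detected by one of $\sigma g_1,\dots,\sigma g_k$.*

*Proof.* Fix $\alpha\ne0$. Write $w\sim\mathcal N(0,\sigma^2I_d)$ as $w=\sigma'g'+hg$, where $g,g'$ are independent standard Gaussians and $\sigma'=\sqrt{\sigma^2-h^2}\ge\sigma/2$. With $\alpha_i':=\alpha_ie^{\sigma'\langle g',x_i\rangle}$, we have
$$f_\alpha(w)=f_{\alpha'}(hg),\qquad N_\alpha(w)=N_{\alpha'}(hg).$$
Choose $i$ with $\alpha_i^2\ge\|\alpha\|^2/n$. If $\langle g',x_i\rangle\ge\theta$, then $\|\alpha'\|^2\ge e^{\sigma\theta}\|\alpha\|^2/n$. Condition on $g'$ and apply Lemma 6.1 to $\alpha'$. This shows that $w$ detects $\alpha$ with probability at least
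$$p:=\tfrac12\Pr[\mathcal N(0,1)\ge\theta]=\Omega(\theta^{-1}e^{-\theta^2/2}).$$

For fixed $w$, detection is decided by the sign of a quadratic form in $\alpha$. By Lemma 4.4, any $9n$ weights admit at most $(144e)^n<2^{9n}$ detection patterns. Hence the sets $\{w:w\text{ detects }\alpha\}$ form a class of VC dimension below $9n$. Since $p^{-1}\log(2/p)=O(e^{\theta^2})$, Lemma 4.5 completes the proof. ∎

### 6.3 Moving the weights within a small ball

**Lemma 6.5.** *Let $R:=\rho/(4\sqrt n)$ and $\Lambda:=\rho e^{\sigma\theta/2}/(2\sqrt n)$. If $w$ detects $\alpha$ and $\|v-w\|\le R$, then $\|f_\alpha(v)\|\ge\Lambda\|\alpha\|$.*

*Proof.* We have
$$\|f_\alpha(v)-f_\alpha(w)\|\le2R\sum_i|\alpha_i|e^{\langle w,x_i\rangle}\le\frac\rho2N_\alpha(w)\le\frac12\|f_\alpha(w)\|.$$
The first step uses $|e^u-1|\le2|u|$ for $|u|\le1$, the second is Cauchy–Schwarz, and the third uses Definition 6.3. That definition also gives $\|f_\alpha(w)\|\ge2\Lambda\|\alpha\|$. ∎

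## 7 Convergence

**Theorem 7.1** (Formal version of Theorem 1.1). *Suppose that*

- *$\theta\ge1$ and $\epsilon,\delta\in(0,0.1)$;*
- *$m\ge Ce^{\theta^2}(n+\log(1/\delta))$;*
- *$\sigma\ge\max\{1,\ C\log(n/\lambda)/\theta\}$;*
- *$\eta=\eta_\delta$ and $T\ge\eta^{-1}\log(n/\epsilon)$.*

*Then with probability at least $1-\delta$, simultaneously for all $y\in[-1,1]^n$, the iterates stay in $\mathcal B(1)$ and $\|F(T)-y\|^2\le\epsilon$.*

*Proof.* With probability at least $1-\delta$, the step size is admissible and the event of Lemma 6.4 holds. Neither event depends on $y$.

Take $R$ and $\Lambda$ from Lemma 6.5, and let $W\in\mathcal B(R)$. Some $\sigma g_r$ detects $\alpha:=F(W)-y$, so
$$\|\nabla L(W)\|\ge\|f_\alpha(w_r^+)\|\ge\Lambda\|F(W)-y\|.$$
The assumption on $\sigma$ gives $e^{\sigma\theta/2}\ge16n^{3/2}/\rho^2$, which is the inequality $\Lambda\ge2\sqrt n/R$. Lemma 5.3 now applies. ∎

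With the smallest allowed $\sigma$, the number of iterations is
$$mn\cdot\exp\Big(O\big((1+\theta^{-1}\log(n/\lambda))\sqrt{\log(mn/\delta)}\big)\Big)\cdot\log(n/\epsilon).$$
The choices $\theta=1$ and $\theta=\max\{1,\sqrt{\beta\log n}\}$ give Theorem 1.1.

**Remark 7.2** (The scale is necessary). Take $n=d=2$, two inputs at a small distance $\Delta$, and $y=(1,-1)$. Then $\lambda=\Theta(\Delta^2)$. Weights of norm at most $D$ give $|F_1-F_2|\le m\Delta e^{2D}$. With probability $0.99$, all weights in $\mathcal B(1)$ have norm at most $1+O(\sigma\sqrt{\log m})$. So for fixed $m$ and $\lambda\to0$, fitting inside $\mathcal B(1)$ requires $\sigma=\Omega(\log(1/\lambda)/\sqrt{\log m})$. For large $m$, Theorem 7.1 matches this with $\theta=\Theta(\sqrt{\log m})$.

## 8 Assignment Part 1: For Kernel

From now on the inputs are in general position. Section 8.1 introduces the assignment problem, Section 8.2 connects it to the network, and Section 8.3 draws two consequences.

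### 8.1 The assignment problem

**Definition 8.1.** An *assignment* is a map $\pi:[n]\to\{0,1,\dots,k\}$ whose *loads* $|\pi^{-1}(r)|$ are at most $d$ for $r\ge1$. Its *domain* is $\{i:\pi(i)\ne0\}$, and its *size* is the size of its domain. Its *value* is $\sum_ic_{i\pi(i)}$, where $c_{i0}:=0$.

Let $N:=\min\{n,kd\}$. For $0\le j\le N$, let $\nu_j$ be the best value at size $j$. Put $\gamma_j:=\nu_j-\nu_{j-1}$ for $j\in[N]$, with $\gamma_0:=\infty$ and $\gamma_{N+1}:=-\infty$. Finally, let $J:=|\{j\in[N]:\gamma_j>0\}|$.

To compare assignments $\pi$ and $\pi'$, draw an arc from $\pi(i)$ to $\pi'(i)$ for each $i$ on which they differ. By flow decomposition, the arcs split into simple directed cycles and simple directed paths. Each path runs from a vertex that loses load to a vertex that gains load. We call these cycles and paths *moves*.

Performing any subset of the moves on $\pi$ gives an assignment, since every load stays between its values under $\pi$ and $\pi'$. The *gain* of a move is the resulting change in value, and gains add.

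Every move visits some vertex $r\ge1$. Its gain is a linear form in $(g_1,\dots,g_k)$, and
$$\text{the coefficient of }g_r\text{ is }\pm x_i\text{ or }x_i-x_{i'}\text{ with }i\ne i',\text{ so it has norm at least }\Delta.\tag{1}$$

**Lemma 8.2.** *Almost surely:*

- *Part 1. Each size $j\le N$ has a unique best assignment $\pi_j$. We write $A_j$ for its domain.*
- *Part 2. $A_0\subset A_1\subset\dots\subset A_N$, and no $\gamma_j$ is zero.*
- *Part 3. $\gamma_1>\dots>\gamma_N$. In particular, $\pi_J$ has the best value among all assignments.*

*Proof.* There are finitely many possible moves. By (1), almost surely none has gain zero.

**Proof of Part 1.** The moves between two best assignments of equal size preserve the size. Their gains are therefore nonpositive, and they sum to zero. So there are no such moves.

**Proof of Part 2.** Between $\pi_{j-1}$ and $\pi_j$, exactly one move is a path starting at $0$. Any other move preserves the size. Performing it alone shows that its gain is nonpositive, and performing all moves except it shows that its gain is nonnegative. So the path is the only move, and $\gamma_j$ is its gain. The path never returns to $0$, so it adds one input and removes none.

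**Proof of Part 3.** Between $\pi_{j-1}$ and $\pi_{j+1}$, two paths start at $0$. Performed separately, they give different assignments of size $j$. Hence both gains are at most $\gamma_j$, and one is smaller by Part 1. All other gains are nonpositive. Thus $\gamma_j+\gamma_{j+1}<2\gamma_j$. ∎

We call $\xi>0$ a *gap at size $j$* if every assignment of size $j$ other than $\pi_j$ has value at most $\nu_j-\xi$.

### 8.2 Perturbed Jacobians

**Definition 8.3.** A matrix $Z\in\mathbb R^{n\times kd}$ is *$D$-perturbed* if its rows have the form
$$z_i=(E_{i1}x_i,\dots,E_{ik}x_i),\qquad|\log E_{ir}-\sigma c_{ir}|\le D.$$
We put $K_D:=2(ke^D/\tau)^n$.

**Claim 8.4.** *For $W\in\mathcal B(D)$, there are $D$-perturbed matrices $Z$ and $Z'$ such that:*

- *Part 1.* $\|\nabla L(W)\|\ge\|Z^\top(F(W)-y)\|$.
- *Part 2. $F(W)=Z'u$ for some $u$ with $\|u\|\le2\|W-W(0)\|$.*

*Proof.* For Part 1, take $E_{ir}=e^{\langle w_r^+,x_i\rangle}$. Then $Z^\top(F-y)$ is the gradient with respect to the weights $w_r^+$. For Part 2, take
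$$u=(w_r^+-w_r^-)_{r\in[k]},\qquad E_{ir}=\int_0^1e^{\langle(1-s)w_r^-+sw_r^+,\,x_i\rangle}\,ds,$$
and apply the fundamental theorem of calculus. ∎

**Lemma 8.5.** *Suppose that*

- *$Z$ is $D$-perturbed and $K:=K_D$;*
- *$0\le j\le N$, and $\xi$ is a gap at size $j$ with $e^{\sigma\xi}\ge K^2$.*

*Let $V(S)$ be the volume of the rows of $Z$ indexed by $S$. Then:*

- *Part 1. $V(A_j)\ge K^{-1}e^{\sigma\nu_j}$, and $V(S)\le Ke^{\sigma\nu_j}$ whenever $|S|=j$.*
- *Part 2. For $a\in A_j$ and $\alpha\in\mathbb R^n$,*
$$|\alpha_a|\le K^2e^{-\sigma\gamma_j}\|Z^\top\alpha\|+K^2e^{-\sigma\xi}\sum_{i\notin A_j}|\alpha_i|.$$
- *Part 3. For $i\notin A_j$ and $u\in\mathbb R^{kd}$,*
$$|(Zu)_i|\le K^2e^{-\sigma\xi}\|Zu\|_1+K^2e^{\sigma\gamma_{j+1}}\|u\|.$$

**Proof of Part 1.** Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. By multilinearity,
$$\bigwedge_{i\in S}z_i=\sum_{\pi:S\to[k]}\Big(\prod_{i\in S}E_{i\pi(i)}\Big)\omega_\pi,\qquad\omega_\pi:=\bigwedge_{i\in S}(e_{\pi(i)}\otimes x_i).$$
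Different blocks are orthogonal, so $\|\omega_\pi\|$ is the product of the volumes of the sets $\{x_i:\pi(i)=r\}$. It vanishes if some load exceeds $d$, and lies in $[\tau^n,1]$ otherwise.

Let $\nu(S)$ be the best value of an assignment with domain $S$, or $-\infty$ if there is none. The sum has at most $k^n$ terms, so for every $S$,
$$V(S)\le k^ne^{nD}e^{\sigma\nu(S)}\le Ke^{\sigma\nu(S)}.\tag{2}$$
For $S=A_j$, separating the term of $\pi_j$ gives
$$V(A_j)\ge e^{\sigma\nu_j}\big(\tau^ne^{-nD}-k^ne^{nD}e^{-\sigma\xi}\big)\ge\tfrac12\tau^ne^{-nD}e^{\sigma\nu_j}\ge K^{-1}e^{\sigma\nu_j}.$$

**Proof of Parts 2 and 3.** Write $A=A_j$. For $i\notin A$, decompose
$$z_i=\sum_{a\in A}b_{ia}z_a+z_i^\perp,$$
where $z_i^\perp$ is orthogonal to the rows in $A$. Wedging this identity with the rows in $A\setminus\{a\}$ leaves two orthogonal terms, one of which has norm $|b_{ia}|V(A)$. So Part 1 and (2) give
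$$|b_{ia}|\le\frac{V((A\setminus\{a\})\cup\{i\})}{V(A)}\le K^2e^{-\sigma\xi},\qquad\|z_i^\perp\|=\frac{V(A\cup\{i\})}{V(A)}\le K^2e^{\sigma\gamma_{j+1}}.$$
Taking the inner product of the decomposition with $u$ proves Part 3.

The projection of $Z^\top\alpha$ onto the span of the rows in $A$ is
$$\sum_{a\in A}\Big(\alpha_a+\sum_{i\notin A}b_{ia}\alpha_i\Big)z_a.$$
The distance from $z_a$ to the span of the other rows in $A$ is $V(A)/V(A\setminus\{a\})\ge K^{-2}e^{\sigma\gamma_j}$. Hence the coefficient of $z_a$ has absolute value at most $K^2e^{-\sigma\gamma_j}\|Z^\top\alpha\|$. This proves Part 2. ∎

### 8.3 Spectrum and convergence

The empirical kernel is $H^{\mathrm{dis}}:=k^{-1}ZZ^\top$, where $Z$ is the $0$-perturbed matrix.

**Corollary 8.6.** *Fix the data, the width and almost any $g_1,\dots,g_k$. For $j\in[N]$, the $j$-th largest eigenvalue of $H^{\mathrm{dis}}$ is $\Theta(e^{2\sigma\gamma_j})$ as $\sigma\to\infty$.*

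*Proof.* The $j$-th elementary symmetric function of the eigenvalues of $ZZ^\top$ equals $\sum_{|S|=j}V(S)^2$. By Lemma 8.5 this is $\Theta(e^{2\sigma\nu_j})$. It is also within a factor $2^n$ of the product of the $j$ largest eigenvalues. Divide consecutive products. ∎

**Corollary 8.7.** *Suppose that*

- *$J=n$ and $\eta$ is admissible;*
- *$\xi$ is a gap at size $n$, and $\sigma\min\{\xi,\gamma_n\}\ge\log(2nK_1^2)$.*

*Then for all labels, the iterates stay in $\mathcal B(1)$ and $\|F(T)-y\|^2\le ne^{-\eta T}$.*

*Proof.* Combine Part 1 of Claim 8.4 with Part 2 of Lemma 8.5 for $j=n$. They verify the hypotheses of Lemma 5.3 with $R=1$ and $\Lambda=e^{\sigma\gamma_n}/(\sqrt nK_1^2)\ge2\sqrt n$. ∎

## 9 Assignment Part 2: For Loss

In this section the data, the width and $g_1,\dots,g_k$ are fixed, and the conclusions of Lemma 8.2 hold. We let $\sigma\to\infty$. Constants may depend on everything that is fixed. The step size may depend on $\sigma$.

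**Theorem 9.1** (Formal version of Theorem 1.2). *Suppose that $\eta$ is admissible. There are $c,c'>0$ such that:*

- *Part 1 (order). Fix $0\le j\le N$ and $s>0$ with $\gamma_{j+1}<s<\gamma_j$. If $\eta T=e^{-2\sigma s+o(\sigma)}$, then $\|F(T)-y_{A_j}\|\le e^{-\Omega(\sigma)}$.*
- *Part 2 (barrier). Every $W\in\mathcal B(c\sigma)$ satisfies $\|F(W)-y\|^2\ge\sum_{i\notin A_J}y_i^2-e^{-\Omega(\sigma)}$.*
- *Part 3 (plateau). $\|F(T)-y_{A_J}\|\le e^{-\Omega(\sigma)}$ whenever $e^{-c'\sigma}\le\eta T\le e^{c'\sigma}$.*

*Proof.* Let $\xi$ be a gap at every size. To prove $\|F(T)-y_A\|\le e^{-\Omega(\sigma)}$, it suffices to show
$$\max_{i\notin A}|F_i(T)|\le e^{-\Omega(\sigma)}\quad\text{and}\quad2L(T)\le\sum_{i\notin A}y_i^2+e^{-\Omega(\sigma)}.\tag{3}$$
Indeed, the coordinates outside $A$ then account for all but $e^{-\Omega(\sigma)}$ of the loss.

**Proof of Part 1.** By Lemma 5.2 and induction, every $t\le T$ satisfies
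$$\|W(t)-W(0)\|\le\sqrt{n\eta T}=e^{-\sigma s+o(\sigma)}\le1,\qquad\|F(t)\|\le2\sqrt n.$$
Apply Part 2 of Claim 8.4 and Part 3 of Lemma 8.5 with $D=1$. For $i\notin A_j$ and $t\le T$, they give
$$|F_i(t)|\le O(e^{-\sigma\xi})+e^{\sigma(\gamma_{j+1}-s)+o(\sigma)}\le e^{-\Omega(\sigma)}.$$

Summing Part 1 of Lemma 5.2 yields a time $t_*<T$ with
$$\|\nabla L(W(t_*))\|\le\sqrt{n/(\eta T)}=e^{\sigma s+o(\sigma)}.$$
Apply Part 1 of Claim 8.4 and Part 2 of Lemma 8.5. For $a\in A_j$, they give
$$|F_a(t_*)-y_a|\le e^{\sigma(s-\gamma_j)+o(\sigma)}+O(e^{-\sigma\xi})\le e^{-\Omega(\sigma)}.$$
These estimates bound every coordinate of the residual at time $t_*$. Since $L(T)\le L(t_*)$, we obtain (3) for $A=A_j$.

**Proof of Part 2.** Put $c:=\min\{\xi,-\gamma_{J+1}\}/(4n)>0$ and $D:=c\sigma$. Then $K_D^2=O(e^{2nc\sigma})$, so Lemma 8.5 applies with $j=J$ for large $\sigma$.

We may assume $\|F(W)-y\|^2\le n$, since otherwise the claim is immediate. Part 2 of Claim 8.4 and Part 3 of Lemma 8.5 then give
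$$|F_i(W)|\le O(\sigma e^{-2nc\sigma})\qquad\text{for all }i\notin A_J.\tag{4}$$
This implies the claim.

**Proof of Part 3.** If $J=0$, let $T_0:=0$. Otherwise let $s:=\gamma_J/2$ and $T_0:=\lceil e^{-2\sigma s}/\eta\rceil$. Admissibility gives $\eta\le e^{-2\sigma\gamma_1}$, so $\eta T_0=\Theta(e^{-2\sigma s})$ and Part 1 applies at $T_0$.

In both cases $W(T_0)\in\mathcal B(1/2)$ for large $\sigma$. By Parts 1 and 2, there is $c_1>0$ with
$$L(T_0)-\inf_{\mathcal B(2)}L\le e^{-c_1\sigma}.$$
Let $t\ge T_0$, and suppose that all earlier iterates lie in $\mathcal B(1)$. Lemma 5.2 gives
$$\|W(t)-W(T_0)\|^2\le2\eta te^{-c_1\sigma}.$$
By induction, the iterates remain in $\mathcal B(1)$ as long as $\eta t\le e^{c_1\sigma/2}$. Throughout this period $L(t)\le L(T_0)$ and (4) holds, which gives (3) for $A=A_J$. Take $c'\le c_1/2$, and also $c'\le s$ if $J\ge1$. ∎

## 10 Assignment Part 3: For Width

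By Corollary 8.7 and Theorem 9.1, all labels can be fitted near the initialization at low temperature exactly when $J=n$. Section 10.1 bounds the gap, which makes $\sigma$ explicit. Sections 10.2 and 10.3 locate the threshold for worst-case and random inputs.

### 10.1 Bounding the gap

The next lemma is an isolation argument in the spirit of [MVV87], adapted to the correlated values $c_{ir}$.

**Lemma 10.1.** *Suppose that $kd\ge n$. Any fixed $\xi>0$ is a gap at size $n$ with probability at least $1-8kd^3\xi/\Delta^2$.*

*Proof.* Suppose that another assignment of size $n$ has value above $\nu_n-\xi$. All moves from $\pi_n$ to it have nonpositive gain, so each has gain above $-\xi$. Perform one of them to obtain $\pi'$. By (1), there is a coordinate $z$ of $(g_1,\dots,g_k)$ in which the values of $\pi_n$ and $\pi'$ have slopes differing by at least $\Delta/\sqrt d$.

Let $\varphi(z)$ be $\nu_n$ as a function of this coordinate, with the others fixed, and put $u:=2\xi\sqrt d/\Delta$. Bound $\varphi(z+u)$ below using the assignment with the larger slope, and $\varphi(z-u)$ using the other. This gives
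$$\varphi(z+u)+\varphi(z-u)-2\varphi(z)\ge u\Delta/\sqrt d-\xi=\xi.\tag{5}$$

For any fixed coordinate, $\varphi$ is convex with slopes in $[-d,d]$. So the left side of (5) is nonnegative, and its integral over $z\in\mathbb R$ is at most $2du^2$. Thus (5) holds on a set of Lebesgue measure at most $2du^2/\xi=8d^2\xi/\Delta^2$. The Gaussian density is below $1$, and a union bound over the $kd$ coordinates finishes the proof. ∎

### 10.2 Worst-case inputs

**Theorem 10.2** (Upper bound). *Suppose that*

- *the inputs are in general position and $\delta\in(0,0.1)$;*
- *$m\ge4\big(\sqrt{n/d}+\sqrt{\log(4n/\delta)}\big)^2$;*
- *$\sigma\ge Cn^2md^3\Delta^{-2}\delta^{-1}\log(2m/\tau)$ and $\eta=\eta_\delta$.*

*Then with probability at least $1-\delta$, we have $\|F(T)-y\|^2\le ne^{-\eta T}$ for all labels and all $T$.*

*Proof.* The width assumption implies $k/2-\sqrt{k\log(4n/\delta)/2}\ge n/d$. Each of the following events fails with probability at most $\delta/4$:

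- every input $i$ has at least $n/d$ pairs $r$ with $c_{ir}>0$, by Hoeffding's inequality;
- $|c_{ir}|\ge\delta/(4nk)$ for all $i$ and $r$;
- $\xi:=\delta\Delta^2/(32kd^3)$ is a gap at size $n$, by Lemma 10.1;
- $\eta$ is admissible.

Assume all four. Fewer than $n/d$ pairs have load $d$ under $\pi_{n-1}$. So the missing input $i$ can be added to a pair $r$ with $c_{ir}>0$. Hence $\gamma_n\ge\delta/(4nk)$ and $J=n$. Since $\log(2nK_1^2)=O(n\log(2m/\tau))$, Corollary 8.7 applies. ∎

**Theorem 10.3** (Lower bound). *Suppose that*

- *$\beta\in(0,1)$ and $m\le4(1-\beta)n/d$;*
- *the inputs are in general position and lie within distance $\beta^2/(40\sqrt d)$ of a unit vector $v$.*

*Then $J\le(1-\beta/2)n$ with probability at least $1-\exp(-\beta^2n/(100d))$. On this event, for any labels in $\{\pm1\}^n$, the squared error is at least $\beta n/2-o(1)$ throughout the ball and the plateau of Theorem 9.1.*

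*Proof.* Call pair $r$ *useless* if $\langle g_r,v\rangle<-\beta/4$ and $\|g_r\|\le10\sqrt d/\beta$. Such a pair has $c_{ir}<0$ for every $i$, so $\pi_J$ leaves it empty.

By the Gaussian density bound and Markov's inequality, a pair fails to be useless with probability at most $1/2+\beta/10+\beta/10$. The expected number of pairs that are not useless is therefore at most $(1-3\beta/5)n/d$. By Hoeffding's inequality, this number exceeds $(1-\beta/2)n/d$ with probability at most $\exp(-\beta^2n/(100d))$. Each pair takes at most $d$ inputs, which bounds $J$. Parts 2 and 3 of Theorem 9.1 give the last claim. ∎

### 10.3 Random inputs

If $m<2n/d$, then $J\le kd<n$ for every data set. Uniformly random inputs attain this smallest possible threshold.

**Theorem 10.4.** *Fix $d\ge2$, and let the inputs be independent and uniform on the unit sphere. If $n\to\infty$ and $md/n\to\kappa\in(2,\infty)$, then $J=n$ with probability tending to $1$.*

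*Proof.* The inputs are almost surely in general position. All asymptotic estimates below hold in probability. Choose $b>0$ with $\Pr[\|g_1\|>b]=2/\kappa$, and set
$$U:=bn+d\sum_r(\|g_r\|-b)_+=O(n).$$
An assignment with loads $n_1,\dots,n_k$ has value at most
$$\sum_rn_r\|g_r\|\le U-\sum_rn_r(b-\|g_r\|)_+.\tag{6}$$

We first show that $\nu_J\ge U-o(n)$. Fix $\zeta\in(0,1)$, and partition the sphere into finitely many cells of diameter at most $\zeta$. Give each pair with $\|g_r\|>b$ a total of $d$ slots, located in the cell containing $g_r/\|g_r\|$. By the law of large numbers, the numbers of inputs and of slots in each cell differ by $o(n)$.

Match inputs to slots within each cell. Since $\sum_r\|g_r\|^2=O(n)$, Cauchy–Schwarz shows that the norms $\|g_r\|$ over the $o(n)$ unfilled slots sum to $o(n)$. This assignment therefore has value at least
$$(1-\zeta)\Big(d\sum_{r:\|g_r\|>b}\|g_r\|-o(n)\Big)=(1-\zeta)(U-o(n)).$$
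As $\zeta$ is arbitrary, $\nu_J\ge U-o(n)$.

Let $p:=\frac14\Pr[\|g_1\|\le b/2]>0$. By Hoeffding's inequality and a union bound, with probability tending to $1$ every input $i$ has at least $pk$ pairs with $c_{ir}>0$ and $\|g_r\|\le b/2$.

Suppose that $\pi_J$ omits some input $i$. Then all of those pairs have load $d$, since otherwise adding $i$ would increase the value. By (6), $\nu_J\le U-pkdb/2=U-\Omega(n)$. This contradicts $\nu_J\ge U-o(n)$. ∎
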